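\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,booktabs,enumitem,geometry}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\W}{\mathcal{W}}

\title{Sharp Limits on the Number of Factors That the Bayesian Information Criterion Can Select in Exploratory Factor Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much likelihood one redundant factor can gain in exploratory factor analysis with $p$ variables, $q$ true factors and $n$ observations. Parameter counting suggests a gain of order $p$. We show that the worst case has order $p\sqrt q$ for Gaussian data and order $pq$ for sub-Gaussian data. The upper bounds are nonasymptotic and place no condition on the loadings or uniquenesses. They hold once $n$ exceeds a constant multiple of $p$ and, for the Gaussian rate, $p$ exceeds a fixed power of $q$. The matching lower bounds occur at identified, well-conditioned covariance matrices. Hence the minimal penalty for $k$ factors has order $pk^{3/2}$ or $pk^2$, respectively, although the model has only about $pk$ parameters. The Bayesian information criterion (BIC) is uniformly consistent for up to order $(\log n)^2$ factors under normality and up to order $\log n$ factors without it, and neither order can be improved. In particular, BIC can overestimate the number of factors with probability tending to one in a correctly specified Gaussian model with $n=p^{10}$.
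\end{abstract}

\paragraph{Keywords.} Bayesian information criterion; exploratory factor analysis; minimal penalty; high-dimensional likelihood ratio; singular models.

\section{Introduction}

Exploratory factor analysis describes the covariance matrix of $p$ variables as
\[
\Sigma=\Lambda\Lambda^\top+\Psi,
\]
where $\Lambda$ has one column for each factor and $\Psi$ is diagonal. The number of columns is commonly chosen by penalizing the maximized Gaussian likelihood by a multiple of the parameter count \citep{Schwarz,Akaike}. This practice rests on the idea that a redundant factor, which adds about $p$ parameters, improves the fit by about $p$ units of deviance. Wilks' theorem does not justify that idea, because an overfitted factor model is singular \citep{Hayashi,Drton,CMZ}.

\citet{NH} showed that singularity is harmless when $p$ is fixed. Working with compact classes of covariance matrices, they bounded the gain from overfitting by $O(\log\log n)$ and deduced strong consistency of BIC. Their data need not be Gaussian, and their two geometric assumptions hold whenever the covariance structure is correctly specified. The constant in their bound depends on the model in an unspecified way. They leave open both the case of growing dimension and the identification of a minimal penalty. Both questions turn on whether the gain from overfitting really scales with the parameter count.

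Existing high-dimensional theory does not settle this. \citet{BaiNg} and \citet{ChenLi} select the order by criteria that treat factor scores as parameters. \citet{BaiLi} study the covariance likelihood with a fixed number of strong factors. \citet{BCF}, \citet{CMC} and \citet{MHH} analyze criteria computed from sample eigenvalues, which correspond to likelihood criteria when $\Psi$ is spherical. \citet{HWX} find when the chi-square test of fit breaks down for independence and for a known covariance matrix, and they describe estimated models with a diverging number of factors as open. BIC is known to fail in some problems of growing dimension, including those of \citet{Stone} and \citet{BCF}, but there it fails because its penalty is too heavy.

We show that parameter counting understates the gain by an unbounded factor, and we determine that factor. The table gives the orders of magnitude. The ranges of $(n,p,q)$ for which each upper and lower bound is proved appear in Section~\ref{sec:main}.

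\begin{center}
\begin{tabular}{lccc}
\toprule
Data & Worst gain from & Minimal penalty & Largest $q$\\
 & factor $q+1$ & for $k$ factors & for BIC\\
\midrule
Gaussian & $p\sqrt q$ & $pk^{3/2}$ & $(\log n)^2$\\
Sub-Gaussian & $pq$ & $pk^2$ & $\log n$\\
\bottomrule
\end{tabular}
\end{center}

Three aspects of these results deserve mention. First, the upper bounds are uniform over the whole factor model. They need no compactness, identifiability or bound on the condition number, and the likelihood is maximized without excluding Heywood cases. Second, the lower bounds come from an ordinary-looking design. Each factor has two indicators of its own, and one further variable loads on all factors. This design satisfies the identification condition of \citet{AR}. Third, the effect is caused by the unknown diagonal matrix $\Psi$. With spherical errors the gain is $O(p)$ per factor for every $q$.

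Several ingredients come from earlier work. Minimal penalties were studied in other models by \citet{BM} and \citet{GvH}. Bounding a low-rank fit by the operator norm of the noise is standard in rank selection \citep{BSW}. Weak components are known to use more degrees of freedom than their parameter count \citep{MCWZ}, and our expansion of this effect is a uniform version of the spiked eigenvalue formula of \citet{BBP} and \citet{Paul}. We derive it with the block bidiagonalization of \citet{BV}. The new steps are the control of the maximization over all $\Psi$ and a construction in which one extra factor releases $q$ constraints at once.

Section~\ref{sec:prelim} sets up the problem and defines the examples. Section~\ref{sec:main} states the likelihood bounds and their consequences for model selection, and Section~\ref{sec:disc} discusses them. The appendices contain the proofs.

\section{Notation and technical preliminaries}\label{sec:prelim}

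\subsection{Mathematical setup and notation}

The observations $X_1,\dots,X_n\in\mathbb R^p$ are iid with unknown mean $\mu_0$ and positive definite covariance $\Sigma_0$. Their centered sample covariance is $S$, and $\gamma=p/n$. Eigenvalues $\lambda_j(\cdot)$ and singular values $s_j(\cdot)$ are listed in decreasing order. For matrices, $O(\cdot)$ refers to the operator norm.

The data are called $\kappa$-sub-Gaussian if $\|u^\top(X_1-\mu_0)\|_{\psi_2}\le\kappa(u^\top\Sigma_0u)^{1/2}$ for all $u$. The letters $c$ and $C$ denote sufficiently small and sufficiently large positive constants that may change between occurrences. They depend only on $\kappa$, and are absolute for Gaussian data.

\subsection{Covariance classes and the Gaussian quasi-likelihood}

Let $\PP$ be the set of positive definite diagonal matrices, and let
\[
\F_k=\{\Lambda\Lambda^\top+\Psi:\Lambda\in\mathbb R^{p\times k},\ \Psi\in\PP\}.
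\]
A positive definite $\Sigma$ belongs to $\F_k$ with uniqueness matrix $\Psi$ if and only if
\begin{equation}\label{eq:dual}
\Psi^{-1}-\Sigma^{-1}\text{ is positive semidefinite of rank at most }k.
\end{equation}
Put $h(x)=x-1-\log x$ and $h_+(x)=h(\max\{x,1\})$. We have $h(1+v)\ge\frac14\min\{v^2,|v|\}$ for $v>-1$, $h(1+v)\le v^2$ for $v\ge-\frac12$, and $h_+(1+v)\le v^2/2$. The first inequality implies
\begin{equation}\label{eq:young}
\beta|v|\le\tfrac12h(1+v)+2\beta^2\qquad(0\le\beta\le\tfrac18,\ v>-1).
\end{equation}
For positive definite $A$ and $\Sigma$, define
\[
D(A,\Sigma)=\sum_jh\big(\lambda_j(\Sigma^{-1}A)\big),\qquad\delta_k(A)=\inf_{\Sigma\in\F_k}D(A,\Sigma).
\]
Thus $D$ is twice the Gaussian Kullback--Leibler divergence. For $Z$ of full column rank,
\begin{equation}\label{eq:dp}
D(A,\Sigma)=D(\Sigma^{-1},A^{-1})\ge D(Z^\top\Sigma^{-1}Z,\,Z^\top A^{-1}Z)
\end{equation}
by the data-processing inequality. The loadings can be profiled out explicitly \citep{Joreskog}: with $\alpha_j=\lambda_j(\Psi^{-1}A)$,
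\begin{equation}\label{eq:profile}
R_k(A,\Psi):=\min_{\Lambda\in\mathbb R^{p\times k}}D(A,\Lambda\Lambda^\top+\Psi)=\sum_jh(\alpha_j)-\sum_{j\le k}h_+(\alpha_j).
\end{equation}
Twice the log-likelihood ratio of $k$ factors against $j$ factors is
\[
L_{j,k}=n\{\delta_j(S)-\delta_k(S)\}.
\]
The matrix $S$ is positive definite on every event used below.

\subsection{Population quantities}

Throughout, $\Sigma_0\in\F_q$. Nothing more is needed to control overestimation. To control underestimation we require that no factor be negligible.

\begin{definition}[Separation]
The matrix $\Sigma_0\in\F_q$ is $t$-separated if $\delta_j(\Sigma_0)\ge(q-j)t\gamma$ for every $j<q$.
\end{definition}

\subsection{A family of identified factor models}

Let $q\ge1$ and $p\ge2q+1$. Divide the coordinates into a hub $o$, pairs $(u_i,v_i)$ for $i\le q$, and $p-2q-1$ isolated coordinates. For $0<\theta\le\pi/4$, let $N$ be the symmetric matrix whose only nonzero entries, up to symmetry, are
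\[
N_{u_iv_i}=1,\qquad N_{ou_i}=\frac{\cos\theta}{\sqrt q},\qquad N_{ov_i}=\frac{\sin\theta}{\sqrt q}.
\]
For $0<y\le1/10$, put $K_0=I-yN$ and $\Sigma(\theta,y)=K_0^{-1}$.

\begin{proposition}[Properties of the examples]\label{prop:example}
The matrix $\Sigma(\theta,y)$ belongs to $\F_q$ and has eigenvalues in $[5/6,5/4]$. Its uniquenesses are bounded below by a positive constant depending only on $\theta$. After any row of its loading matrix is deleted, two disjoint submatrices of rank $q$ remain. Moreover $\delta_j(\Sigma(\theta,y))\ge(q-j)y^2$ for all $j<q$.
\end{proposition}

By \citet[Theorem~5.1]{AR}, the row-deletion property makes the $q$-factor decomposition unique up to rotation.

\section{Main results}\label{sec:main}

We begin with a bound that allows the Gaussian likelihood to be misspecified.

\begin{theorem}[Sub-Gaussian upper bound]\label{thm:sub}
Let the data be $\kappa$-sub-Gaussian with $\Sigma_0\in\F_q$. If $x\ge1$ and $p+x\le cn$, then with probability at least $1-Ce^{-x}$,
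\begin{align*}
L_{q,k}&\le Cp(k+x)&&\text{for all }q<k\le p,\\
|L_{j,q}-n\delta_j(\Sigma_0)|&\le\tfrac12n\delta_j(\Sigma_0)+Cp(q+x)&&\text{for all }j<q.
\end{align*}
\end{theorem}

For one redundant factor this bound has order $pq$. Under normality, the leading terms of the two maximized likelihoods cancel.

\begin{theorem}[Gaussian upper bound]\label{thm:gauss}
Let the data be Gaussian with $\Sigma_0\in\F_q$, where $q\ge1$ and $q^{12}\le p\le cn$. With probability at least $1-Ce^{-c\sqrt p}$,
\[
L_{q,k}\le C(k-q)\,p\sqrt q\qquad\text{for all }q<k\le p.
\]
If $\Sigma_0$ is $C\sqrt q$-separated, then on the same event $L_{j,q}\ge n\delta_j(\Sigma_0)/10$ for all $j<q$.
\end{theorem}

Both rates are attained.

\begin{theorem}[Lower bounds]\label{thm:lower}
\leavevmode
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item Let $p\ge2q+1$ and $n\ge p^{10}$. There is a mixture of two centered Gaussian laws, with covariance $\Sigma(\pi/4,1/10)$ and an absolute sub-Gaussian constant, under which $L_{q,q+1}\ge cpq$ with probability tending to one as $q\to\infty$.
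\item Let $p\ge2q+1$ and $n\ge p^{10}$. For Gaussian data with covariance $\Sigma(\pi/4,1/10)$, we have $L_{q,q+1}\ge cq\sqrt p$ with probability tending to one as $q\to\infty$.
\item There are absolute constants $\theta$ and $A_0$ with the following property. Let $q\ge C$, $q^{12}\le p\le cn/\sqrt q$ and $y^2=A_0\gamma\sqrt q$. For Gaussian data with covariance $\Sigma(\theta,y)$,
\[
L_{q,q+1}\ge cp\sqrt q
\]
with probability at least $1-Ce^{-c\sqrt p}$. This covariance is $A_0\sqrt q$-separated, and $A_0$ exceeds the separation constant in Theorem~\ref{thm:gauss}.
\end{enumerate}
The limits in \textnormal{(a)} and \textnormal{(b)} are uniform in $p$ and $n$.
\end{theorem}

The square root comes from a balance between two quantities. Suppose that removing a fitted factor would cost about $tp$ units of deviance. We show that such a factor absorbs $p+O(p/t)$ units of noise. If the weakest factor of a $(q+1)$-factor fit has strength $t$, we can remove it at cost $tp$. Alternatively, we can return to the true representation at cost $O(p+pq/t)$. The cheaper option costs $O(p\sqrt q)$. In part (c), $t$ has order $\sqrt q$ and no cheaper option exists. Part (b) reaches the same order at $p=2q+1$ with factors of fixed strength.

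\subsection{Consistency and inconsistency of the BIC}

For a penalty sequence $(b_k)$, let $\widehat q$ minimize $n\delta_k(S)+b_k$ over $0\le k\le q_{\max}$, where $q<q_{\max}\le p-1$. BIC uses $b_k=d_k\log n$, with $d_k=pk-k(k-1)/2+p$.

\begin{corollary}[Thresholds for BIC]\label{cor:bic}
Let $\widehat q$ be the BIC selector. In \textnormal{(i)} and \textnormal{(ii)}, assume that $2q\le p\le cn$ and that $\Sigma_0\in\F_q$ is $(20\log n)$-separated.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item For $\kappa$-sub-Gaussian data with $q\le c\log n$, we have $\mathbb P(\widehat q\ne q)\le Cn^{-c}$.
\item For Gaussian data with $1\le q\le c(\log n)^2$ and $q^{12}\le p$, we have $\mathbb P(\widehat q\ne q)\le Ce^{-c\sqrt p}$.
\item In Theorem~\ref{thm:lower}, suppose that $q\ge C\log n$ in case \textnormal{(a)}, $q\ge C\sqrt p\log n$ in case \textnormal{(b)}, or $q\ge C(\log n)^2$ in case \textnormal{(c)}. Then $\Sigma_0$ is $(20\log n)$-separated, and yet $\mathbb P(\widehat q>q)\to1$ as $q\to\infty$.
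\end{enumerate}
Without separation, the bounds in \textnormal{(i)} and \textnormal{(ii)} still hold for $\mathbb P(\widehat q>q)$.
\end{corollary}

For example, let $p=\lfloor n^a\rfloor$ with $0<a<1$. Then BIC is uniformly consistent over separated Gaussian models with at most $c(\log n)^2$ factors, and it is not uniformly consistent over those with at most $C(\log n)^2$ factors. For $a\le1/10$, the same dichotomy holds for sub-Gaussian data with $\log n$ in place of $(\log n)^2$.

\begin{remark}[Necessity of separation]
In the range of (i), suppose instead that $\delta_j(\Sigma_0)\le(q-j)\gamma(\log n)/10$ for some $j<q$. Since $d_q-d_j\ge(q-j)p/4$, Theorem~\ref{thm:sub} shows that BIC then prefers $j$ to $q$ with high probability. The separation level is therefore optimal up to a constant.
\end{remark}

\subsection{Minimal penalties}

\begin{corollary}[Minimal order of the penalty]\label{cor:pen}
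In the setting of Theorem~\ref{thm:gauss}, the penalty $b_k=Cpk^{3/2}$ gives $\mathbb P(\widehat q>q)\le Ce^{-c\sqrt p}$. In the setting of Theorem~\ref{thm:sub}, the penalty $b_k=Cpk(k+x)$ gives $\mathbb P(\widehat q>q)\le Ce^{-x}$.

Conversely, any penalty with $b_{q+1}-b_q<cp\sqrt q$ prefers $q+1$ factors to the true order in Theorem~\ref{thm:lower}\textnormal{(c)}, with the probability stated there. Any penalty with $b_{q+1}-b_q<cpq$ does so in Theorem~\ref{thm:lower}\textnormal{(a)}.
\end{corollary}

Summing the increments shows that, in these ranges, a penalty that prevents overfitting at every order below $k$ must grow like $pk^{3/2}$ or $pk^2$, respectively.

\section{Discussion}\label{sec:disc}

\subsection{The singular geometry behind the lower bounds}

A factor with only two indicators is not identified, since only the product of its two loadings enters the off-diagonal covariances. \citet{Drton} analyzed this singularity in the one-factor model. In $\Sigma(\theta,y)$, the hub acts as a third indicator for all $q$ factors and fixes all $q$ loading ratios. One extra factor can absorb the hub, after which every ratio is free. The larger model can then choose among many representations of the same covariance matrix.

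The three parts of Theorem~\ref{thm:lower} use this freedom differently. In (a), the sampling variance differs between representations, which is worth order $p$ per pair. In (b), the fit selects the more favorable of two random fluctuations, which is worth order $\sqrt p$ per pair. In (c), it moves to a representation with weaker factors, which is worth order $p/\sqrt q$ per pair. Bounding the uniquenesses away from zero does not remove the effect. When $n\ge Cpq$, the overfitted solution used in (c) has all its uniquenesses in $[1/2,1]$.

\subsection{Relation to fixed-dimensional theory}

Our results are compatible with those of \citet{NH}, because $\log n$ eventually exceeds any fixed $q$. They show how late that limit can take effect. With $p=2q+1$ large, BIC overestimates throughout $p^{10}\le n\le e^{c\sqrt p}$ in the Gaussian example and throughout $p^{10}\le n\le e^{cp}$ in the mixture example. By Corollary~\ref{cor:bic}(i), the second exponent has the correct order.

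Singular learning theory gives marginal-likelihood penalties that are no heavier than BIC \citep{DP,DGK}. It concerns the integrated likelihood of a fixed model as $n\to\infty$. Corollary~\ref{cor:pen} concerns the maximized likelihood uniformly over models, and there singularities can require a penalty heavier than BIC.

\subsection{Spherical errors and the AIC}

Suppose that the true and fitted error covariances are both spherical, and that $\rho=\|\Sigma_0^{-1/2}S\Sigma_0^{-1/2}-I\|_{\op}$ is small. All eigenvalues of $S$ after the $q$th are within a factor $1\pm\rho$ of the error variance. So is the fitted error variance for $q<k<p$. Formula \eqref{eq:profile} then bounds the likelihood ratio by $C(k-q)n\rho^2$, which has order $(k-q)p$ for every $q$.

For spherical errors, \citet{BCF} prove that even AIC is consistent under a gap condition when $p/n$ converges to a limit in $(0,1)$. This does not extend to diagonal errors. Fix a large $q$ in Theorem~\ref{thm:lower}(c) and let $p/n$ converge to a small positive limit. By that theorem and Theorem~\ref{thm:gauss}, AIC overestimates with probability tending to one. For $q$ large enough, so does any given constant multiple of the parameter count.

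\subsection{Limitations and extensions}

The constants have not been optimized, and the lower bounds require many factors. They do not indicate that BIC overestimates in typical small applications. All results concern the global supremum of the likelihood and assume $p\le cn$.

The condition $q^{12}\le p$ comes from our method of proof. When $p$ is at most a power of $\log n$, it leaves the behavior of BIC undecided for part of the Gaussian range $\log n\ll q\ll(\log n)^2$. The errors in our non-Gaussian example are uncorrelated but dependent, and we do not know whether independent non-Gaussian errors give the Gaussian rate. Finally, we allow the distribution to be misspecified but keep $\Sigma_0\in\F_q$. Lemma~\ref{lem:basic} is deterministic and applies to any reference matrix in $\F_q$, so it may also be useful when the covariance structure is only approximately correct.

\appendix

\section{Proof of the preliminary proposition}

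\begin{proof}[Proof of Proposition~\ref{prop:example}]
The pair part and the hub part of $N$ each have norm one. Hence the eigenvalues of $K_0$ lie in $[4/5,6/5]$. Put $\sigma=1/(\sin\theta\cos\theta)$ and
\[
m_i=\sqrt\sigma\,(\cos\theta\,e_{u_i}+\sin\theta\,e_{v_i})+(\sigma q)^{-1/2}e_o.
\]
The off-diagonal part of $\sum_im_im_i^\top$ is $N$. Therefore $\Psi_0^{-1}:=K_0+y\sum_im_im_i^\top$ is diagonal, with entries in $[1,1+y\sigma]$ that equal $1$ at isolated coordinates. By \eqref{eq:dual}, $\Sigma_0=K_0^{-1}\in\F_q$.

Since $\Sigma_0-\Psi_0=\Psi_0(\Psi_0^{-1}-K_0)\Sigma_0$, the loading matrix is $\Psi_0[m_1,\dots,m_q]$ times an invertible matrix. The rows $\{u_i\}$ have rank $q$, as do the rows $\{v_i\}$. The hub row can replace any one of them. This proves the row-deletion property.

Let $\Sigma\in\F_j$ have uniqueness matrix $\Psi$, and let a prime denote the principal submatrix on the $2q$ paired coordinates. By \eqref{eq:dp} and \eqref{eq:dual}, $D(\Sigma_0,\Sigma)\ge R_j((K_0')^{-1},\Psi')$. The matrix $(K_0')^{-1}$ consists of $q$ diagonal $2\times2$ blocks, each with correlation $y$. At least $q-j$ blocks contain none of the $j$ leading eigenvalues in \eqref{eq:profile}. Each of these contributes at least $-\log(1-y^2)\ge y^2$.
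\end{proof}

\section{Auxiliary lemmas and technical results}

We use three published facts.
\begin{enumerate}[label=(R\arabic*)]
\item For iid centered $\kappa$-sub-Gaussian vectors $Z_t\in\mathbb R^p$ with covariance $I$, and $p+x\le n$, we have $\|n^{-1}\sum_tZ_tZ_t^\top-I\|_{\op}\le C\sqrt{(p+x)/n}$ with probability at least $1-2e^{-x}$ \citep[Theorem~4.6.1]{Vershynin}.
\item For $a\ge b$, all singular values of an $a\times b$ standard Gaussian matrix lie within $\sqrt b+s$ of $\sqrt a$ with probability at least $1-2e^{-s^2/2}$ \citep[Theorem~II.13]{DS}.
\item If $n/p^3\to\infty$, a standard $p\times p$ Wishart matrix with $n$ degrees of freedom is at total variation distance $o(1)$ from $nI+\sqrt n\,G$. Here $G$ is symmetric with independent centered Gaussian entries, of variance $1$ above the diagonal and $2$ on it \citep[Theorem~4]{BDER}.
\end{enumerate}

The classes $\F_k$ and the function $D$ are invariant under rescaling of the coordinates. In Sections~\ref{sec:det} and~\ref{sec:exp} we therefore take $\Sigma_0=I+\Lambda_0\Lambda_0^\top$. Write
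\[
B=\Sigma_0^{-1/2},\qquad E=BSB-I,\qquad\rho=\|E\|_{\op},\qquad\Gamma_k=D(S,\Sigma_0)-\delta_k(S).
\]
Then $\|B\|_{\op}\le1$, and $B-I$ and $B^{-1}-I$ have rank at most $q$. Also $\Gamma_q\ge0$ and $L_{j,k}=n(\Gamma_k-\Gamma_j)$.

\subsection{A deterministic likelihood comparison}\label{sec:det}

\begin{lemma}[Basic inequality]\label{lem:basic}
If $\rho\le1/24$, then for every $k$ and every $\Sigma\in\F_k$,
\[
|D(S,\Sigma)-D(S,\Sigma_0)-D(\Sigma_0,\Sigma)|\le\tfrac12D(\Sigma_0,\Sigma)+4\|\diag E\|_F^2+32(k+2q)\rho^2.
\]
\end{lemma}

\begin{proof}
Let $\Psi$ be a uniqueness matrix of $\Sigma$, and put $H=(B\Sigma B)^{-1}-I$ and $r=k+2q$. The left side equals $|\tr(EH)|$, and $D(\Sigma_0,\Sigma)=\sum_jh(1+\lambda_j(H))$. The matrix $H-(\Psi^{-1}-I)$ has rank at most $r$, so
\begin{equation}\label{eq:interlace}
s_{j+r}(\Psi^{-1}-I)\le s_j(H).
\end{equation}
Obtain $V$ from $\Psi^{-1}-I$ by setting to zero its $r$ diagonal entries of largest absolute value. Then $s_j(V)\le s_j(H)$. Also $H-V$ has rank at most $2r$, so its nuclear norm is at most $2\sum_{j\le2r}s_j(H)$. Bounding $\tr(EV)$ and $\tr(E(H-V))$ separately gives
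\[
|\tr(EH)|\le\sum_j\beta_js_j(H),\qquad\beta_j=s_j(\diag E)+2\rho\,\mathbf 1\{j\le2r\}\le\tfrac18.
\]
Apply \eqref{eq:young} and note that $2\sum_j\beta_j^2\le4\|\diag E\|_F^2+32r\rho^2$.
\end{proof}

\subsection{A uniform expansion of the Gaussian likelihood}\label{sec:exp}

For Gaussian data, $nS$ is Wishart with $n-1$ degrees of freedom. Since $\delta_k(aS)=\delta_k(S)$ for $a>0$, in all Gaussian proofs we write $n$ for $n-1$ and take $S=\mathbf X^\top\mathbf X/n$, where $\mathbf X$ has iid $\mathcal N(0,\Sigma_0)$ rows. This affects only constants.

In this subsection $q\ge1$, $q^{12}\le p$, and $\gamma$ is sufficiently small. We may assume that $p$ is sufficiently large, since the probability bounds are otherwise vacuous. Set
\[
m=5q^5,\qquad\eta=p^{-1/4},\qquad\PP_m=\{\Psi\in\PP:\psi_i\ne1\text{ for at most $m$ indices }i\}.
\]
The variables $n\min\{E_{ii}^2,1\}$ are independent and uniformly sub-exponential. By Bernstein's inequality and (R2), with probability at least $1-Ce^{-p}$,
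\begin{equation}\label{eq:event}
\rho\le C\sqrt\gamma,\qquad\|\diag E\|_F\le C\sqrt\gamma.
\end{equation}
On this event, Lemma~\ref{lem:basic} provides an absolute constant $C_0$ such that, for $k\le2q$ and $\Sigma\in\F_k$,
\begin{equation}\label{eq:far}
D(\Sigma_0,\Sigma)>C_0q\gamma\quad\Longrightarrow\quad D(S,\Sigma)-D(S,\Sigma_0)>\tfrac14D(\Sigma_0,\Sigma).
\end{equation}
For the remaining $\Sigma$, all but $m$ uniquenesses can be reset to their true values at small cost.

\begin{lemma}[Sparsification]\label{lem:sparse}
Suppose that \eqref{eq:event} holds, $k\le2q$, $\Sigma\in\F_k$ and $D(\Sigma_0,\Sigma)\le C_0q\gamma$. Then some $\Psi'\in\PP_m$ satisfies $R_k(S,\Psi')\le D(S,\Sigma)+C\gamma$.
\end{lemma}

\begin{proof}
Keep $H$, $\Psi$ and $r\le4q$ from the previous proof. The bound $\sum_j\min\{s_j(H)^2,s_j(H)\}\le4C_0q\gamma$ gives
\[
\|H\|_F\le Cq\sqrt\gamma,\qquad s_{q^5}(H)\le C\sqrt\gamma/q^2.
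\]
Let $J$ index the $m$ largest values of $|\psi_i^{-1}-1|$, and let $\Delta$ be diagonal with entries $(\psi_i-1)\mathbf 1\{i\notin J\}$. Since $m\ge r+q^5$, \eqref{eq:interlace} yields
\[
\|\Delta\|_{\op}\le C\sqrt\gamma/q^2,\qquad\|\Delta\|_F\le Cq\sqrt\gamma.
\]
For $0\le s\le1$, put $\Sigma^{(s)}=\Sigma-s\Delta$, $\Psi_s=\Psi-s\Delta$ and $H_s=(B\Sigma^{(s)}B)^{-1}-I$. The resolvent identity reads $H_s=H+s(I+H_s)B\Delta B(I+H)$. Because $\|\Delta\|_{\op}(1+\|H\|_{\op})\le1/2$, it implies $\|H_s\|_F\le Cq\sqrt\gamma$. Differentiation gives
\[
\frac{d}{ds}D(S,\Sigma^{(s)})=\tr(\Delta BG_sB),\qquad G_s=(I+H_s)(I+E)(I+H_s)-(I+H_s).
\]
Let $G_s^\circ=\Psi_s^{-1}(I+E)\Psi_s^{-1}-\Psi_s^{-1}$. As $I+H_s-\Psi_s^{-1}$ has rank at most $r$, the matrix $BG_sB-G_s^\circ$ has rank at most $3r+2q\le14q$.

The $14q$ largest singular values of $G_s$ sum to at most
\[
C\big(q\rho+\sqrt q\,\|H_s\|_F+\|H_s\|_F^2\big)\le Cq^2\sqrt\gamma.
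\]
The $J^c\times J^c$ block of $G_s^\circ$ has operator norm at most $C\sqrt\gamma$. Hence the same block of $BG_sB-G_s^\circ$ has nuclear norm at most $Cq^2\sqrt\gamma$, and $|\tr\{\Delta(BG_sB-G_s^\circ)\}|\le C\gamma$. Finally,
\[
\int_0^1\tr(\Delta G_s^\circ)\,ds=\sum_{i\notin J}\Big\{1+E_{ii}-\log\psi_i-\frac{1+E_{ii}}{\psi_i}\Big\}\le\sum_ih(1+E_{ii})\le C\gamma.
\]
Thus $D(S,\Sigma^{(1)})\le D(S,\Sigma)+C\gamma$, and we take $\Psi'=\Psi-\Delta$.
\end{proof}

To measure how weak the factors of a representation are, define
\[
\omega(\alpha)=\frac{\gamma}{\max\{\sqrt\gamma,\ \alpha-1\}^2},\qquad\Omega_k(\Psi)=\sum_{j\le k}\omega\big(\lambda_j(\Psi^{-1}\Sigma_0)\big).
\]

\begin{lemma}[Uniform expansion]\label{lem:expand}
With probability at least $1-Ce^{-\sqrt p}$, for all $\Psi\in\PP_m$ and $k\le2q$,
\begin{align}
D(S,\Sigma_0)-R_k(S,\Psi)&\le k\gamma+C\gamma\,\Omega_k(\Psi)-\tfrac12R_k(\Sigma_0,\Psi)+C\gamma,\label{eq:up}\\
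D(S,\Sigma_0)-R_k(S,\Psi)&\ge k\gamma+c\gamma\,\Omega_k(\Psi)-2R_k(\Sigma_0,\Psi)-C\gamma.\label{eq:low}
\end{align}
\end{lemma}

\begin{proof}
\emph{Step 1: the event.} Fix a set $J$ of $m$ coordinates. Choose a subspace of dimension $\bar m=m+q\le6p^{5/12}$ that contains the columns of $\Lambda_0$ and the vectors $e_i$, $i\in J$. In an orthonormal basis adapted to this subspace, $\Sigma_0=\Sigma_{11}\oplus I$. Every $\Psi$ that equals $I$ outside $J$ has the form $\Psi_{11}\oplus I$. Write $\mathbf X=[\mathbf X_1,\mathbf X_2]$ in this basis. Then $\mathbf X_2$ is standard Gaussian and independent of $\mathbf X_1$.

Let $Q_1$ be an $n\times\bar m$ orthonormal frame for the column space of $\mathbf X_1$. Put $Y_1=\mathbf X_2/\sqrt n$ and $\W=Y_1Y_1^\top$. For $\ell=1,\dots,5$, take polar decompositions
\[
Q_\ell^\top Y_\ell=\Phi_\ell U_\ell^\top,\qquad(I-Q_\ell Q_\ell^\top)Y_\ell U_\ell=Q_{\ell+1}\Xi_\ell,
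\]
where $\Phi_\ell,\Xi_\ell$ are positive definite and $U_\ell,Q_{\ell+1}$ are orthonormal frames. Set $Y_{\ell+1}=(I-Q_\ell Q_\ell^\top)Y_\ell(I-U_\ell U_\ell^\top)$. Then
\[
Y_\ell=(Q_\ell\Phi_\ell+Q_{\ell+1}\Xi_\ell)U_\ell^\top+Y_{\ell+1}.
\]
Given the preceding steps, $\sqrt n\,Y_\ell$ is standard Gaussian on the orthogonal complements of $Q_1,\dots,Q_{\ell-1}$ and $U_1,\dots,U_{\ell-1}$. Thus $n\Phi_\ell^2$ and $n\Xi_\ell^2$ are standard Wishart with $p-\ell\bar m$ and $n-\ell\bar m$ degrees of freedom.

Apply (R2) with $s=2p^{1/4}$. Outside an event of probability $Ce^{-2\sqrt p}$, we have $\Phi_\ell=\sqrt\gamma(I+O(\eta))$ and $\Xi_\ell=I+O(\eta\sqrt\gamma)$. The matrix $\W$ maps the range of $Q_\ell$ into the span of $Q_{\ell-1},Q_\ell,Q_{\ell+1}$. Its blocks $\W_{\ell\ell'}=Q_\ell^\top\W Q_{\ell'}$ with $\ell,\ell'\le5$ satisfy
\begin{equation}\label{eq:blocks}
\begin{gathered}
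\W_{11}=\gamma(I+O(\eta)),\qquad\W_{\ell,\ell+1}=\sqrt\gamma\,(I+O(\eta)),\\
\W_{\ell\ell}=(1+\gamma)I+O(\eta\sqrt\gamma)\quad(\ell\ge2).
\end{gathered}
\end{equation}
With the same probability, (R2) gives two more properties. The eigenvalues of $\Sigma_{11}^{-1}S_{11}$ are $1+O(\eta\sqrt\gamma)$. The nonzero eigenvalues of $\W_\perp=(I-Q_1Q_1^\top)\W(I-Q_1Q_1^\top)$ are $1+O(\sqrt\gamma)$. Note that the range of $\W_\perp$ contains that of $Q_2$.

There are at most $p^m\le e^{\sqrt p}$ sets $J$, so we may assume these properties for all of them. The rest of the proof is deterministic.

\emph{Step 2: reduction to individual eigenvalues.} Put $A=\mathbf X_1\Psi_{11}^{-1}\mathbf X_1^\top/n$ and $A_1=Q_1^\top AQ_1$. For $j\le\bar m$, let
\[
a_j=\lambda_j(A_1)=\lambda_j(\Psi_{11}^{-1}S_{11}),\qquad z_j=\lambda_j(A+\W)=\lambda_j(\Psi^{-1}S).
\]
Because $\Sigma_0$ and $\Psi$ agree outside the first block, \eqref{eq:profile} gives
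\begin{equation}\label{eq:split}
D(S,\Sigma_0)-R_k(S,\Psi)=D(S_{11},\Sigma_{11})-R_k(S_{11},\Psi_{11})+\sum_{j\le k}g_j,
\end{equation}
where $g_j=h_+(z_j)-h_+(a_j)$. The first term lies between $0$ and $C\bar m\eta^2\gamma\le C\gamma$.

Let $\alpha_j=\lambda_j(\Psi_{11}^{-1}\Sigma_{11})$. The other eigenvalues of $\Psi^{-1}\Sigma_0$ equal one, so $R_k(\Sigma_0,\Psi)$ and $\Omega_k(\Psi)$ can be computed from the $\alpha_j$. We have $a_j=\alpha_j(1+\epsilon_j)$ with $\epsilon_j=O(\eta\sqrt\gamma)$. The identity $h(\alpha(1+\epsilon))=h(\alpha)+(\alpha-1)\epsilon+h(1+\epsilon)$ and \eqref{eq:young} give
\[
|h(a_j)-h(\alpha_j)|\le\tfrac12h(\alpha_j)+C\eta^2\gamma.
\]
The same bound holds with $\min\{a_j,1\}$ and $\min\{\alpha_j,1\}$ in place of $a_j$ and $\alpha_j$. Summing,
\[
\tfrac12R_k(\Sigma_0,\Psi)-C\gamma\le R_k(S_{11},\Psi_{11})\le2R_k(\Sigma_0,\Psi)+C\gamma.
\]
Also $\omega(a_j)$ and $\omega(\alpha_j)$ agree up to a constant factor, and $k\eta\le2$. By \eqref{eq:split}, it remains to prove
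\begin{equation}\label{eq:gj}
1+c\,\omega(a_j)-C\eta\le g_j/\gamma\le1+C\omega(a_j)+C\eta.
\end{equation}

\emph{Step 3: large eigenvalues.} Suppose that $z=z_j=1+\tau$ with $\tau\ge C_1\sqrt\gamma$, where $C_1$ is a large constant. Put $v=\sqrt\gamma/\tau$. Since $zI-\W_\perp$ is positive definite, taking a Schur complement in $A+\W-zI$ and comparing inertias shows that $z=\lambda_j(A_1+M)$, where
\[
M=\W_{11}+\W_{12}\,Q_2^\top(zI-\W_\perp)^{-1}Q_2\,\W_{21}.
\]
By \eqref{eq:blocks},
\begin{align*}
Q_2^\top(\W_\perp-I)Q_2&=\gamma I+O(\eta\sqrt\gamma),\\
Q_2^\top(\W_\perp-I)^2Q_2&=(\W_{22}-I)^2+\W_{23}\W_{32}=\gamma I+O(\gamma^2+\eta\gamma).
\end{align*}
Expanding the resolvent on the range of $\W_\perp$ therefore gives
\[
Q_2^\top(zI-\W_\perp)^{-1}Q_2=\tau^{-1}\big\{(1+\gamma/\tau+v^2)I+O(\eta+\gamma v^2+v^3)\big\}.
\]
Now $\tau+1+\gamma/\tau+v^2=z(1+v^2)$ and $\gamma v^2/z\le v^3$. Hence $M=z(\gamma/\tau)\{(1+v^2)I+O(\eta+v^3)\}$. By Weyl's inequality,
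\[
a_j=z(1-u),\qquad u=(\gamma/\tau)\{1+v^2+O(\eta+v^3)\}.
\]
In particular $\tau/2\le a_j-1\le\tau$, so $v^2\le\omega(a_j)\le4v^2$. Moreover
\[
g_j=zu+\log(1-u)=\tau u-\tfrac12u^2+O(u^3)=\gamma\big\{1+\tfrac12v^2+O(\eta+v^3)\big\}.
\]
The implied constants do not depend on $C_1$. Fixing $C_1$ large enough proves \eqref{eq:gj} in this case.

\emph{Step 4: small eigenvalues.} Suppose that $z_j<1+C_1\sqrt\gamma$. Since $a_j\le z_j$, we have $C_1^{-2}\le\omega(a_j)\le1$. Also $g_j\le C_1^2\gamma/2$, which proves the upper bound in \eqref{eq:gj}.

For the lower bound, put $x=\max\{a_j-1,0\}/\sqrt\gamma\in[0,C_1]$. Consider the $4\times4$ tridiagonal matrix with diagonal $(x,0,0,0)$ and adjacent entries $1$. Let $\mu(x)$ be its largest eigenvalue and $(f_1,\dots,f_4)$ a corresponding unit eigenvector. If $a_j\ge1$, evaluate the quadratic form of $A+\W$ at the vectors $\sum_\ell f_\ell Q_\ell\xi$, with $\xi$ in the span of the $j$ leading eigenvectors of $A_1$. If $a_j<1$, use $\sum_\ell f_\ell Q_{\ell+1}\xi$ instead. In both cases \eqref{eq:blocks} and the Courant--Fischer theorem give $z_j\ge1+\sqrt\gamma\{\mu(x)-C\eta\}$. Consequently
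\[
g_j/\gamma\ge\tfrac12\{\mu(x)^2-x^2\}-C(\eta+\sqrt\gamma).
\]
The largest eigenvalue $\nu\ge\sqrt2$ of the leading $3\times3$ submatrix satisfies $x=\nu-\nu/(\nu^2-1)$. Hence
\[
\nu^2-x^2=2+\frac{\nu^2-2}{(\nu^2-1)^2}\ge2.
\]
The Perron--Frobenius theorem gives $\mu(x)>\nu$. By compactness, $\mu(x)^2-x^2\ge2+4c$ on $[0,C_1]$. Thus $g_j/\gamma\ge1+c$ when $\gamma$ and $\eta$ are small, which completes the proof of \eqref{eq:gj}.
\end{proof}

\begin{lemma}[Models of order at most $q$]\label{lem:under}
On the intersection of \eqref{eq:event} and the event of Lemma~\ref{lem:expand}, we have $\Gamma_q\ge q\gamma-C\gamma$ and
\begin{equation}\label{eq:star}
\Gamma_j\le j\gamma+C\gamma+\sup_{\Psi\in\PP}\big\{C_2\gamma\,\Omega_j(\Psi)-\tfrac14R_j(\Sigma_0,\Psi)\big\}\qquad(j\le q)
\end{equation}
for an absolute constant $C_2\ge1$. If $\Sigma_0$ is $t$-separated with $t\ge16C_2$, then the expression in braces is at most
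\begin{equation}\label{eq:starstar}
C_2\gamma q/t-\tfrac18R_j(\Sigma_0,\Psi).
\end{equation}
\end{lemma}

\begin{proof}
The first claim is \eqref{eq:low} with $\Psi=I$. For \eqref{eq:star}, take $\Sigma\in\F_j$. If $D(\Sigma_0,\Sigma)\le C_0q\gamma$, apply Lemma~\ref{lem:sparse} and \eqref{eq:up}. Otherwise apply \eqref{eq:far}.

For the last claim, let $\alpha_i=\lambda_i(\Psi^{-1}\Sigma_0)$, and let $\nu$ count the indices $i\le j$ with $h_+(\alpha_i)\le t\gamma/2$. By separation and \eqref{eq:profile},
\[
\nu t\gamma\le R_{j-\nu}(\Sigma_0,\Psi)\le R_j(\Sigma_0,\Psi)+\nu t\gamma/2.
\]
Every other index $i\le j$ has $\alpha_i-1>\sqrt{t\gamma}$ and hence $\omega(\alpha_i)\le1/t$. Therefore $\Omega_j(\Psi)\le q/t+2R_j(\Sigma_0,\Psi)/(t\gamma)$, which gives \eqref{eq:starstar}.
\end{proof}

\subsection{Rigidity of the examples}

We now return to the original coordinates of $\Sigma_0=\Sigma(\theta,y)$. The next lemma shows that, with only $q$ factors, the hub fixes the loading ratios in a stable way.

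\begin{lemma}[Rigidity]\label{lem:rigid}
Let $\Sigma\in\F_q$ have uniqueness matrix $\Psi$. Suppose that $P=(K_0-\Sigma^{-1})/y$ satisfies $\|P\|_{\op}\le\varepsilon\le1/2$. Then there are angles $\theta_i\in(0,\pi/2)$ with the following properties.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item $\sum_i\sin^2(\theta_i-\theta)\le9q\varepsilon^2$.
\item Let $Z$ have as columns the vectors $-\sin\theta_i\,e_{u_i}+\cos\theta_i\,e_{v_i}$ and the isolated coordinate vectors. Then every off-diagonal entry of $Z^\top PZ$ has absolute value at most $\varepsilon^2$.
\item $\Omega_q(\Psi)\le(8\theta^2+72\varepsilon^2)\,q\gamma/y^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The matrix $M'=(\Psi^{-1}-K_0)/y$ has off-diagonal part $N$. By \eqref{eq:dual}, $M=M'+P$ is positive semidefinite of rank at most $q$. The $i$th pair block of $M'$ has off-diagonal entry $1$. Its leading eigenvector is therefore $w_i=\cos\theta_i\,e_{u_i}+\sin\theta_i\,e_{v_i}$ for some $\theta_i\in(0,\pi/2)$, and its eigenvalues satisfy $(\sigma_i-\sigma_i')\sin\theta_i\cos\theta_i=1$. Since $\sigma_i'\ge-\varepsilon$,
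\begin{equation}\label{eq:sigma}
\sigma_i\ge\frac{3}{4\sin\theta_i\cos\theta_i}\ge\frac32.
\end{equation}
Let $W=[w_1,\dots,w_q]$. Then $W^\top M'W=\diag(\sigma_i)$, $Z^\top M'W=0$, and $Z^\top M'Z$ is diagonal. It follows that $W^\top MW\succeq I$ and $\|Z^\top MW\|_{\op}\le\varepsilon$. The rank bound forces
\[
M=MW(W^\top MW)^{-1}W^\top M.
\]
Thus $\|Z^\top MZ\|_{\op}\le\varepsilon^2$, which proves (ii). Since $\|W^\top M'e_o\|\le1$, the same identity gives $\|Z^\top Me_o\|\le\varepsilon(1+\varepsilon)$. Hence $\|Z^\top M'e_o\|\le3\varepsilon$. The pair entries of $Z^\top M'e_o$ are $\sin(\theta-\theta_i)/\sqrt q$, which proves (i).

The numbers $\lambda_j(\Psi^{-1}\Sigma_0)-1$ are the eigenvalues of $yM'$ relative to $K_0$. By Courant--Fischer, the $j$th of them is at least $5y/6$ times the $j$th largest $\sigma_i$. With \eqref{eq:sigma}, this gives $\Omega_q(\Psi)\le4\gamma y^{-2}\sum_i\sin^2\theta_i$. Now (iii) follows from (i) and $\sin\theta_i\le\theta+|\sin(\theta_i-\theta)|$.
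\end{proof}

For the last lemma, take $\theta=\pi/4$ and $y=1/10$, and put $F=\sqrt n\,(K_0SK_0-K_0)$. Let $Z_*$ have as columns the vectors $(e_{v_i}-e_{u_i})/\sqrt{2+2y}$ and the isolated coordinate vectors. For a choice $f$ of one coordinate $f_i\in\{u_i,v_i\}$ from each pair, let $Z_f$ have as columns the $e_{f_i}$ and the isolated coordinate vectors. Each of these matrices satisfies $Z^\top K_0Z=I$. Define
\[
\chi(Z)=\sum_{a<b}(Z^\top FZ)_{ab}^2.
\]

\begin{lemma}[Large-sample reduction]\label{lem:local}
If $n\ge p^{10}$, $p$ is large and $\rho\le C\sqrt\gamma$, then
\[
L_{q,q+1}\ge\chi(Z_*)-\min_f\chi(Z_f)-O(p^{-1/2}).
\]
\end{lemma}

\begin{proof}
We have $F=O(\sqrt p)$ and $S^{-1}=K_0-F/\sqrt n+O(\gamma)$. In particular $\chi(Z)\le Cp^2$ for each of the matrices $Z$ above.

Consider the Gaussian model in which the coordinates in $Z_f$ are conditionally independent given the other $q+1$. It lies in the closure of $\F_{q+1}$. Its minimal discrepancy from $S$ is $-\log\det R$, where $R$ is the correlation matrix of $(Z_f^\top S^{-1}Z_f)^{-1}$. The matrix $R-I$ has trace zero and differs by $O(\gamma)$ from the off-diagonal part of $Z_f^\top FZ_f/\sqrt n$. Expanding the logarithm gives
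\[
n\delta_{q+1}(S)\le\chi(Z_f)+O(np\gamma^{3/2})=\chi(Z_f)+O(p^{-5/2}).
\]

Next let $\Sigma\in\F_q$ satisfy $D(S,\Sigma)\le D(S,\Sigma_0)$; only such matrices matter for $\delta_q(S)$. Lemma~\ref{lem:basic} gives $D(\Sigma_0,\Sigma)\le Cp\gamma$, so Lemma~\ref{lem:rigid} applies with $\varepsilon=Cp/\sqrt n$. By its part (i), $|\theta_i-\pi/4|\le C\varepsilon\sqrt q$. By its part (ii), the off-diagonal entries of $Z_*^\top\Sigma^{-1}Z_*=I-yZ_*^\top PZ_*$ are then $O(\varepsilon^2\sqrt q)=O(p^{5/2}/n)$.

For matrices $G_1,G_2=I+O(\varepsilon)$, we have $D(G_1,G_2)=\frac12(1+O(\varepsilon))\|G_1-G_2\|_F^2$. Applying \eqref{eq:dp} with $Z_*$, we obtain
\[
nD(S,\Sigma)\ge(1-C\varepsilon)\sum_{a<b}\Big\{(Z_*^\top FZ_*)_{ab}+O\Big(\frac{p^{5/2}}{\sqrt n}\Big)\Big\}^2\ge\chi(Z_*)-\frac{Cp^{9/2}}{\sqrt n}.
\]
Subtracting the two bounds proves the lemma.
\end{proof}

\section{Proofs of the main results}

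\subsection{Proof of Theorem~\ref{thm:sub}}

\begin{proof}
Let $Z_t=B(X_t-\mu_0)$ and $E^\circ=n^{-1}\sum_tZ_tZ_t^\top-I$, so that $E=E^\circ-\bar Z\bar Z^\top$. The vector $\sqrt n\,\bar Z$ is $C\kappa$-sub-Gaussian. A union bound over a $1/2$-net of the sphere gives $\|\bar Z\|^2\le C(p+x)/n$ with probability at least $1-Ce^{-x}$.

By Bernstein's inequality, each $n\min\{(E_{ii}^\circ)^2,1\}$ has sub-exponential norm at most $C$. By the triangle inequality, their sum has sub-exponential norm at most $Cp$. Together with (R1), this shows that with probability at least $1-Ce^{-x}$,
\[
n\rho^2\le C(p+x),\qquad n\|\diag E\|_F^2\le Cpx.
\]
On this event, Lemma~\ref{lem:basic} implies
\[
|n\Gamma_k+n\delta_k(\Sigma_0)|\le\tfrac12n\delta_k(\Sigma_0)+Cp(k+q+x)\qquad(0\le k\le p).
\]
Both claims follow, because $\delta_k(\Sigma_0)=0$ for $k\ge q$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gauss}}

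\begin{proof}
Work on the event of Lemma~\ref{lem:under}. For $k>2q$, Lemma~\ref{lem:basic} and \eqref{eq:event} give $\Gamma_k-\Gamma_q\le Ck\gamma\le2C(k-q)\gamma$.

Let $q<k\le2q$. Choose $\Sigma\in\F_k$ with $D(S,\Sigma)\le\min\{D(S,\Sigma_0),\delta_k(S)+\gamma\}$. By \eqref{eq:far} and Lemma~\ref{lem:sparse}, some $\Psi\in\PP_m$ satisfies $R_k(S,\Psi)\le\delta_k(S)+C\gamma$. Put $\alpha=\lambda_{q+1}(\Psi^{-1}\Sigma_0)$.

Suppose that $\alpha\le1+q^{1/4}\sqrt\gamma$. Then $\lambda_{q+1}(\Psi^{-1}S)\le(1+\rho)\alpha\le1+Cq^{1/4}\sqrt\gamma$. Removing the last $k-q$ factors in \eqref{eq:profile} gives
\[
\delta_q(S)\le R_q(S,\Psi)\le R_k(S,\Psi)+C(k-q)\gamma\sqrt q.
\]
Suppose instead that $\alpha>1+q^{1/4}\sqrt\gamma$. Then $\Omega_k(\Psi)\le\sqrt q+k-q$, and \eqref{eq:up} gives
\[
\Gamma_k\le k\gamma+C\gamma(\sqrt q+k-q),
\]
while $\Gamma_q\ge q\gamma-C\gamma$. In both cases $L_{q,k}\le C(k-q)p\sqrt q$.

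Finally, let $\Sigma_0$ be $t$-separated with $t\ge16C_2$, and let $j<q$. Lemma~\ref{lem:under} yields
\[
\Gamma_q-\Gamma_j\ge\tfrac18\delta_j(\Sigma_0)-C\gamma(1+q/t).
\]
Since $\delta_j(\Sigma_0)\ge t\gamma$, the right side is at least $\delta_j(\Sigma_0)/10$ when $t/\sqrt q$ is large enough.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

In parts (a) and (b), the hypothesis of Lemma~\ref{lem:local} holds with probability tending to one, by the proof of Theorem~\ref{thm:sub} with $x=p$. The terms indexed by two isolated coordinates cancel in $\chi(Z_*)-\chi(Z_f)$. Let $\chi'$ denote the sum without them. Its number of terms is
\[
\nu=\binom q2+q(p-2q-1),\qquad\text{and}\qquad q(p-3)/4\le\nu\le pq.
\]

\begin{proof}[Proof of part \textnormal{(a)}]
Let $N'$ be symmetric, with $N'_{u_iv_i}=-1$, with $N'_{bb}=1$ for isolated $b$, and with all other entries zero. Draw a fair sign $s$, draw $Y\sim\mathcal N(0,K_0+syN')$, and put $X=\Sigma_0Y$. Both conditional covariance matrices of $Y$ have eigenvalues in $[0.7,1.3]$. Thus $X$ is sub-Gaussian with an absolute constant, and its covariance is $\Sigma_0$.

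Take $f_i=u_i$ for all $i$. For $Z\in\{Z_*,Z_f\}$, the coordinates of $\xi=Z^\top Y$ are centered and independent given $s$. An isolated coordinate has conditional variance $1+sy$. A pair coordinate has conditional variance $1+sy/(1+y)$ for $Z_*$ and $1$ for $Z_f$. Hence every term $\{a,b\}$ of $\chi'$ satisfies
\[
\mathbb E\,\xi_a^2\xi_b^2\ge1+\frac1{121}\quad\text{for }Z_*,\qquad\mathbb E\,\xi_a^2\xi_b^2=1\quad\text{for }Z_f.
\]
Centering at the sample mean changes $\chi'$ by $O_P(p^2/\sqrt n)=o_P(1)$. We may therefore take $(Z^\top FZ)_{ab}=n^{-1/2}\sum_t\xi_{ta}\xi_{tb}$. The products $\xi_a\xi_b$ for distinct sets $\{a,b\}$ are centered and uncorrelated, with bounded fourth moments. Distinct terms of $\chi'$ consequently have covariance $O(1/n)$, and $\chi'$ has variance $O(\nu+\nu^2/n)=O(\nu)$. Thus
\[
\chi'(Z_*)-\chi'(Z_f)\ge\nu/121-O_P(\sqrt\nu),
\]
and Lemma~\ref{lem:local} proves the claim.
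\end{proof}

\begin{proof}[Proof of part \textnormal{(b)}]
By (R3), in studying $\chi(Z_*)-\min_f\chi(Z_f)$ we may replace $F$ by $K_0^{1/2}GK_0^{1/2}$. This matrix is Gaussian, with
\[
\operatorname{Cov}(F_{ab},F_{a'b'})=(K_0)_{aa'}(K_0)_{bb'}+(K_0)_{ab'}(K_0)_{ba'}.
\]
Without the hub, $K_0$ is block diagonal, its blocks being the pairs and the isolated coordinates. The submatrices of $F$ indexed by different unordered pairs of blocks are therefore independent. In particular $\chi'(Z_*)$ is chi-square with $\nu$ degrees of freedom, and equals $\nu+O_P(\sqrt{pq})$.

Set $f_i=u_i$ for $i>q/2$. Let $\mathcal R$ consist of these coordinates and the isolated ones, so that $r=|\mathcal R|\ge(p-1)/4$. For $i\le q/2$, put
\[
U_i=\sum_{b\in\mathcal R}F_{u_ib}^2,\qquad V_i=\sum_{b\in\mathcal R}F_{v_ib}^2,
\]
and choose $f_i$ to attain the smaller sum. The difference $U_i-V_i$ is a sum of $r$ iid centered variables with variance $4(1-y^2)$ and bounded fourth moment. H\"older's inequality gives $\mathbb E|U_i-V_i|\ge2c\sqrt r$. The variables $\min\{U_i,V_i\}$ are thus independent, with mean at most $r-c\sqrt r$ and variance at most $4r$.

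The choice of $f$ does not involve the submatrices that enter the other terms of $\chi'(Z_f)$. Given $f$, those terms are independent chi-square variables with one degree of freedom. Hence
\[
\chi'(Z_f)\le\nu-cq\sqrt p+O_P(\sqrt{pq}),
\]
and Lemma~\ref{lem:local} proves the claim.
\end{proof}

\begin{proof}[Proof of part \textnormal{(c)}]
Put $t=y^2/\gamma=A_0\sqrt q$. The constants $\theta$ and $A_0$ are chosen below, and the condition $p\le cn/\sqrt q$ then ensures $y\le1/10$. By Proposition~\ref{prop:example}, $\Sigma_0$ is $t$-separated. We work on the event of Lemma~\ref{lem:under}. The constants in Lemmas~\ref{lem:expand} and~\ref{lem:under} do not depend on $\theta$ or $A_0$.

\emph{A fit with $q+1$ factors.} Let $\widetilde\Psi^{-1}$ be diagonal, with entry $1+y^2/\sqrt\gamma$ at the hub, $1+y$ at the paired coordinates, and $1$ elsewhere. Then $\widetilde\Psi$ differs from the true uniqueness matrix in at most $2q+1\le m$ entries. Let $b=Ne_o$, which is a unit vector, and put $K=K_0-\sqrt\gamma\,bb^\top$. The Schur complement of the hub entry in $\widetilde\Psi^{-1}-K$ is
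\[
y\sum_i(e_{u_i}+e_{v_i})(e_{u_i}+e_{v_i})^\top.
\]
Thus $\widetilde\Psi^{-1}-K$ is positive semidefinite of rank $q+1$. By \eqref{eq:dual},
\[
R_{q+1}(\Sigma_0,\widetilde\Psi)\le D(\Sigma_0,K^{-1})=h(1-\sqrt\gamma\,b^\top\Sigma_0b)\le C\gamma.
\]
On unit vectors orthogonal to $e_o$, the quadratic form of $\widetilde\Psi^{-1}-K_0$ is at most $2y$. By Courant--Fischer, $\lambda_j(\widetilde\Psi^{-1}\Sigma_0)\le1+3y$ for $j\ge2$. Hence $\Omega_{q+1}(\widetilde\Psi)\ge q/(9t)$, and \eqref{eq:low} gives
\begin{equation}\label{eq:gain}
\Gamma_{q+1}\ge q\gamma+c_1\gamma q/t-C\gamma
\end{equation}
for an absolute constant $c_1>0$.

\emph{All fits with $q$ factors.} Fix $\theta\le1/2$ with $80C_2\theta^2\le c_1/2$. Then fix $A_0\ge16C_2$, larger than the separation constant of Theorem~\ref{thm:gauss}, with $A_0^2\ge128C_2/\theta^2$. We bound the expression in braces in \eqref{eq:star} for $j=q$.

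If $R_q(\Sigma_0,\Psi)\ge\theta^2y^2/16$, then \eqref{eq:starstar} bounds it by
\[
\gamma\big(C_2q/t-\theta^2t/128\big)\le0.
\]
Otherwise, some $\Sigma\in\F_q$ with uniqueness matrix $\Psi$ has $D(\Sigma_0,\Sigma)<\theta^2y^2/16$. The eigenvalues of $\Sigma^{-1}\Sigma_0$ are then within $\theta y/2$ of one, so $\|\Sigma^{-1}-K_0\|_{\op}\le\theta y$. Lemma~\ref{lem:rigid}(iii) with $\varepsilon=\theta$ gives $\Omega_q(\Psi)\le80\theta^2q/t$. In both cases the expression is at most $c_1\gamma q/(2t)$, and so
\[
\Gamma_q\le q\gamma+c_1\gamma q/(2t)+C\gamma.
\]
Subtracting this from \eqref{eq:gain} gives $L_{q,q+1}\ge p\{c_1\sqrt q/(2A_0)-C\}$. This is at least $cp\sqrt q$ once $q$ exceeds an absolute constant.
\end{proof}

\subsection{Proofs of Corollaries~\ref{cor:bic} and~\ref{cor:pen}}

\begin{proof}[Proof of Corollary~\ref{cor:bic}]
For $j<k\le p$ and $j\le p/2$,
\[
(k-j)p/4\le d_k-d_j\le(k-j)p.
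\]
For (i), we may assume that $n$ is large. Apply Theorem~\ref{thm:sub} with $x=c\log n$. For $k>q$ and $j<q$, it gives
\begin{align*}
L_{q,k}&\le C(k-q)p(q+1+x)<\tfrac14(k-q)p\log n,\\
L_{j,q}&\ge10(q-j)p\log n-Cp(q+x)>(q-j)p\log n.
\end{align*}
Hence $q$ is the unique minimizer. For (ii), $\sqrt q\le\sqrt c\log n$, so Theorem~\ref{thm:gauss} gives the same two strict bounds. The bound on $L_{q,k}$ does not use separation in either case.

In (iii), Theorem~\ref{thm:lower} gives $L_{q,q+1}>p\log n$ with probability tending to one, so BIC prefers $q+1$ to $q$. It remains to check separation and to exclude $j<q$. In cases (a) and (b), $\delta_j(\Sigma_0)\ge(q-j)/100$ and $p\le n^{1/10}$. Separation follows, and Theorem~\ref{thm:sub} with $x=q$ excludes $j<q$. In case (c), $A_0\sqrt q\ge20\log n$, and Theorem~\ref{thm:gauss} excludes $j<q$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pen}]
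For $k>q$, we have $k^{3/2}-q^{3/2}\ge(k-q)\sqrt q$ and $k(k+x)-q(q+x)\ge k+x$. With $C$ large, Theorems~\ref{thm:gauss} and~\ref{thm:sub} give $b_k-b_q>L_{q,k}$ for all $k>q$ with the stated probabilities. For the converse, Theorem~\ref{thm:lower} gives $L_{q,q+1}>b_{q+1}-b_q$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Akaike(1987)]{Akaike} Akaike, H. (1987). Factor analysis and AIC. \emph{Psychometrika} 52, 317--332.

\bibitem[Anderson and Rubin(1956)]{AR} Anderson, T. W. and Rubin, H. (1956). Statistical inference in factor analysis. \emph{Proc. Third Berkeley Symp. Math. Statist. Probab.} 5, 111--150.

\bibitem[Bai and Li(2012)]{BaiLi} Bai, J. and Li, K. (2012). Statistical analysis of factor models of high dimension. \emph{Ann. Statist.} 40, 436--465.

\bibitem[Bai and Ng(2002)]{BaiNg} Bai, J. and Ng, S. (2002). Determining the number of factors in approximate factor models. \emph{Econometrica} 70, 191--221.

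\bibitem[Bai et~al.(2018)]{BCF} Bai, Z., Choi, K. P. and Fujikoshi, Y. (2018). Consistency of AIC and BIC in estimating the number of significant components in high-dimensional principal component analysis. \emph{Ann. Statist.} 46, 1050--1076.

\bibitem[Baik et~al.(2005)]{BBP} Baik, J., Ben Arous, G. and P\'ech\'e, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. \emph{Ann. Probab.} 33, 1643--1697.

\bibitem[Birg\'e and Massart(2007)]{BM} Birg\'e, L. and Massart, P. (2007). Minimal penalties for Gaussian model selection. \emph{Probab. Theory Related Fields} 138, 33--73.

\bibitem[Bloemendal and Vir\'ag(2016)]{BV} Bloemendal, A. and Vir\'ag, B. (2016). Limits of spiked random matrices II. \emph{Ann. Probab.} 44, 2726--2769.

\bibitem[Bubeck et~al.(2016)]{BDER} Bubeck, S., Ding, J., Eldan, R. and R\'acz, M. Z. (2016). Testing for high-dimensional geometry in random graphs. \emph{Random Structures Algorithms} 49, 503--532.

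\bibitem[Bunea et~al.(2011)]{BSW} Bunea, F., She, Y. and Wegkamp, M. H. (2011). Optimal selection of reduced rank estimators of high-dimensional matrices. \emph{Ann. Statist.} 39, 1282--1309.

\bibitem[Chakraborty et~al.(2020)]{CMC} Chakraborty, A., Mukherjee, S. S. and Chakrabarti, A. (2020). High dimensional PCA: a new model selection criterion. arXiv:2011.04470.

\bibitem[Chen and Li(2022)]{ChenLi} Chen, Y. and Li, X. (2022). Determining the number of factors in high-dimensional generalized latent factor models. \emph{Biometrika} 109, 769--782.

\bibitem[Chen et~al.(2020)]{CMZ} Chen, Y., Moustaki, I. and Zhang, H. (2020). A note on likelihood ratio tests for models with latent variables. \emph{Psychometrika} 85, 996--1012.

\bibitem[Davidson and Szarek(2001)]{DS} Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol.~I, 317--366. North-Holland.

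\bibitem[Drton(2009)]{Drton} Drton, M. (2009). Likelihood ratio tests and singularities. \emph{Ann. Statist.} 37, 979--1012.

\bibitem[Drton et~al.(2025)]{DGK} Drton, M., Gross, E., Kosta, D., Leykin, A., McCormack, A., Sullivant, S. and Windisch, D. (2025). Singular learning theory for factor analysis. arXiv:2511.15419.

\bibitem[Drton and Plummer(2017)]{DP} Drton, M. and Plummer, M. (2017). A Bayesian information criterion for singular models. \emph{J. R. Stat. Soc. B} 79, 323--380.

\bibitem[Gassiat and van Handel(2013)]{GvH} Gassiat, E. and van Handel, R. (2013). Consistent order estimation and minimal penalties. \emph{IEEE Trans. Inform. Theory} 59, 1115--1128.

\bibitem[Hayashi et~al.(2007)]{Hayashi} Hayashi, K., Bentler, P. M. and Yuan, K.-H. (2007). On the likelihood ratio test for the number of factors in exploratory factor analysis. \emph{Struct. Equ. Model.} 14, 505--526.

\bibitem[He et~al.(2021)]{HWX} He, Y., Wang, Z. and Xu, G. (2021). A note on the likelihood ratio test in high-dimensional exploratory factor analysis. \emph{Psychometrika} 86, 442--463.

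\bibitem[J\"oreskog(1967)]{Joreskog} J\"oreskog, K. G. (1967). Some contributions to maximum likelihood factor analysis. \emph{Psychometrika} 32, 443--482.

\bibitem[Morimoto et~al.(2026)]{MHH} Morimoto, T., Hung, H. and Huang, S.-Y. (2026). A unified selection consistency theorem for information criterion-based rank estimators in factor analysis. \emph{J. Multivariate Anal.}

\bibitem[Mukherjee et~al.(2015)]{MCWZ} Mukherjee, A., Chen, K., Wang, N. and Zhu, J. (2015). On the degrees of freedom of reduced-rank estimators in multivariate regression. \emph{Biometrika} 102, 457--477.

\bibitem[Nguyen and Hirose(2026)]{NH} Nguyen, H. D. and Hirose, K. (2026). Consistency of the Bayesian information criterion for model selection in exploratory factor analysis. arXiv:2604.07998.

\bibitem[Paul(2007)]{Paul} Paul, D. (2007). Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. \emph{Statist. Sinica} 17, 1617--1642.

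\bibitem[Schwarz(1978)]{Schwarz} Schwarz, G. (1978). Estimating the dimension of a model. \emph{Ann. Statist.} 6, 461--464.

\bibitem[Stone(1979)]{Stone} Stone, M. (1979). Comments on model selection criteria of Akaike and Schwarz. \emph{J. R. Stat. Soc. B} 41, 276--278.

\bibitem[Vershynin(2018)]{Vershynin} Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

\end{thebibliography}

\end{document}
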